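\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dCov}{dCov}
\DeclareMathOperator{\dVar}{dVar}
\DeclareMathOperator{\dCor}{dCor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\thn}{\widehat{\theta}_n}

\title{A Short Proof of Consistency for Independent Component Analysis by Robust Distance Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RICA is a method for independent component analysis that minimizes a sum of distance correlations between bowl-transformed components. We give a short proof that it is strongly consistent and converges at the parametric rate. The objective function is never differentiated. Its value at the true parameter is $O_P(1/n)$, and this alone forces the estimator to nearly solve one smooth estimating equation per pair of sources. A first order expansion of these equations gives the rate. The proof covers sources with a finite mean, which includes the model in which RICA was formulated. It needs no moments at all unless two of the sources belong to an explicit three-parameter family.
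\end{abstract}

\section{Introduction}

Independent component analysis (ICA) aims to recover independent random variables, the \emph{sources}, from linear mixtures of them (Comon, 1994). One observes a sample of $X=AS$, where the nonsingular matrix $A$ and the distribution of the source vector $S$ are unknown. A natural estimator picks the unmixing matrix whose output is least dependent. Matteson and Tsay (2017) measured dependence by the distance covariance of Sz\'ekely et al.\ (2007). To resist outliers, Leyder et al.\ (2025) used the distance correlation after a bounded map called the bowl transform. The main theoretical result on their method RICA, stated in their Propositions 1 and 2, is that it is strongly consistent and root-$n$ consistent.

Several results of this type are known. Chen and Bickel (2005) obtained the parametric rate for a criterion based on characteristic functions; see also Starck (2025). Matteson and Tsay (2017) expanded the derivative of their objective along a path of rotations, and Jin and Matteson (2018) applied that argument to related criteria. Martinoli et al.\ (2026) derived the limit distribution of the distance covariance estimator, assuming more than four moments, bounded densities and a positive definite Hessian. The proof of Leyder et al.\ (2025) adapts that of Matteson and Tsay. It reaches uniform convergence through three lemmas, and then studies the first two derivatives of a ratio of U-statistics. The two key bounds, on the gradient and on the Hessian, are quoted from the earlier paper.

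The proof given here needs no equicontinuity estimates and no derivatives of the objective. Consistency follows from weak convergence of the empirical distribution. For the rate we use only that the objective is no larger at the estimate than at the truth. This makes the estimated sources independent up to $O_P(n^{-1/2})$ when tested against smooth functions, and finitely many such tests determine the rotation to the same order.

The ingredients are classical. Product estimating functions for ICA were studied by Amari and Cardoso (1997), and approximate solutions of estimating equations by Pakes and Pollard (1989). That kernel dependence measures dominate covariances of smooth functions goes back to Gretton et al.\ (2005), and the distance covariance is such a measure (Sejdinovic et al., 2013). Our equations are nondegenerate by a variant of the characterization of the Gaussian distribution in Stein (1972). Our contribution is to combine these ideas so as to bypass the analysis of the objective.

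Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} describes their limits. Complete proofs follow in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Whitening and rotations}

Let $z_1,\dots,z_n$ be i.i.d.\ copies of the whitened vector $Z\in\R^d$, with $d\geqslant2$. As in the proofs of Matteson and Tsay (2017) and Leyder et al.\ (2025), the whitening is thus taken as given, and a rotation remains to be estimated. It is written as
\[
U(\theta)=Q^{d-1}\cdots Q^1,\qquad Q^k=Q_{k,d}(\theta_{k,d})\cdots Q_{k,k+1}(\theta_{k,k+1}).
\]
Here $Q_{i,j}(\alpha)$ is the Givens rotation with entries $\cos\alpha$ at $(i,i)$ and $(j,j)$, $\sin\alpha$ at $(i,j)$, and $-\sin\alpha$ at $(j,i)$. The parameter space $\Theta$ is given by $\theta_{1,j}\in[0,2\pi)$, and $\theta_{i,j}\in[0,\pi)$ for $1<i<j$. We write $y_{k+}=(y_{k+1},\dots,y_d)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

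\subsection{Distance covariance and correlation}

Let $X\in\R^{p_1}$ and $Y\in\R^{p_2}$ be bounded random vectors, and let primes indicate independent copies of the pair. Then
\begin{equation}\label{eq:dcov}
\begin{split}
\dCov(X,Y)={}&\E\big[\|X-X'\|\,\|Y-Y'\|\big]+\E\|X-X'\|\;\E\|Y-Y'\|\\
&-2\,\E\big[\|X-X'\|\,\|Y-Y''\|\big].
\end{split}
\end{equation}
Further $\dVar(X)=\dCov(X,X)$ and $\dCor(X,Y)=\dCov(X,Y)/\sqrt{\dVar(X)\dVar(Y)}$. The one fact we quote about these quantities is the identity of Sz\'ekely et al.\ (2007),
\begin{equation}\label{eq:fourier}
\dCov(X,Y)=c\iint\frac{|\phi_{X,Y}(t_1,t_2)-\phi_X(t_1)\phi_Y(t_2)|^2}{\|t_1\|^{p_1+1}\,\|t_2\|^{p_2+1}}\,dt_1\,dt_2\,,
\end{equation}
where $\phi$ denotes a characteristic function and $c>0$ depends only on $p_1$ and $p_2$. In particular $\dCov(X,Y)\geqslant0$, with equality exactly under independence.

The empirical version $\dCov_n$ replaces each expectation in \eqref{eq:dcov} by an average over pairs or triples of distinct observations.\footnote{This is the definition of Matteson and Tsay (2017). A factor $1/3$ in their term $T_{3,n}$ is missing from the display in Leyder et al.\ (2025).} Allowing repeated observations instead gives the $\dCov$ of the empirical distribution. Only a fraction $O(1/n)$ of the index tuples contain a repetition, so the two versions differ by $O(1/n)$, uniformly over all data in a fixed bounded set.

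\subsection{RICA}

The bowl transform $\psi=(v_1,v_2):\R^p\to\R^{p+1}$ is the bounded continuous map
\[
v_1(x)=10\,u^2(1-u)^2\,x,\qquad v_2(x)=10\,u^6(1-u)^2,\qquad u=\tanh(\|x\|/q),
\]
where the constant $q>0$ depends on $p$. For a random vector $Y\in\R^d$ with distribution $P$, put
\[
V_k(P)=\dCov(\psi(Y_k),\psi(Y_{k+})),\qquad W_k(P)=\dVar(\psi(Y_k))\,\dVar(\psi(Y_{k+})).
\]
Let $P_\theta$ be the distribution of $U(\theta)Z$, and $P_{n,\theta}$ the empirical distribution of $U(\theta)z_1,\dots,U(\theta)z_n$. The population objective $\J$ is a sum of $d-1$ distance correlations, and the sample objective $\J_n$ is the same sum computed with $\dCov_n$. By the previous subsection,
\begin{equation}\label{eq:obj}
\J(\theta)=\sum_{k=1}^{d-1}\frac{V_k(P_\theta)}{\sqrt{W_k(P_\theta)}}\,,\qquad
\J_n(\theta)=\sum_{k=1}^{d-1}\frac{V_k(P_{n,\theta})+O(1/n)}{\sqrt{W_k(P_{n,\theta})+O(1/n)}}\,,
\end{equation}
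where the $O(1/n)$ terms are uniform in $\theta$ and in the data.

Changing the signs of two rows of $U(\theta)$ does not affect the objectives, so the minimization has to be restricted. We fix a compact set $\overline\Theta\subset\Theta$ on which $\J$ is defined, meaning that its denominators are nonzero. The RICA estimator $\thn$ is any measurable minimizer of $\J_n$ over $\overline\Theta$. We will see that a minimizer almost surely exists for all large $n$.

\section{Theoretical analysis}\label{sec:theory}

The first result needs neither moments nor the ICA model.

\begin{proposition}\label{prop:as}
If $\theta_0$ is the unique minimizer of $\J$ over $\overline\Theta$, then $\thn\to\theta_0$ almost surely.
\end{proposition}

Write $U_0=U(\theta_0)$. We say that \emph{the ICA model holds} if the components of $S=U_0Z$ are independent and nonconstant, none has an atom at $0$, and at most one is Gaussian. We call a random variable \emph{piecewise Gaussian} if it has a density of the form
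\begin{equation}\label{eq:pw}
c_-\,e^{\kappa x-\lambda x^2/2}\ \text{ for }x<0,\qquad c_+\,e^{\kappa x-\lambda x^2/2}\ \text{ for }x>0,
\end{equation}
with $c_\pm\geqslant0$ and real $\kappa,\lambda$. Such a density is either Gaussian or has a jump exactly at the origin. The half-normal and exponential densities are examples of the second kind.

\begin{proposition}\label{prop:rate}
In the setting of Proposition~\ref{prop:as}, let $\theta_0$ be the only $\theta\in\Theta$ with $U(\theta)=U_0$, and let the ICA model hold. Then
\[
\|\thn-\theta_0\|=O_P(n^{-1/2})
\]
in each of the following cases:
\begin{itemize}
\item[\textup{(a)}] $\E\|S\|<\infty$;
\item[\textup{(b)}] the tails of $S$ are arbitrary, and at most one source is piecewise Gaussian.
\end{itemize}
\end{proposition}

Case (a) contains the setting of Leyder et al.\ (2025). They invoke the ICA model in their proof of the rate, and again in the conclusion of their Section~4. Their sources are non-Gaussian and are normalized by $\Cov(S)=I$ in their Section~2.1. The proof of their Lemma~2 uses that a sample from a source is almost surely nonconstant, which excludes all atoms. The results they quote from Matteson and Tsay (2017) likewise assume a continuous distribution with finite second moments.

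Case (b) addresses their remark that moments are unnecessary because $\psi$ is bounded. This does not follow from boundedness alone, since the derivative of $\psi((U(\theta)z)_k)$ in $\theta$ grows linearly in the other coordinates. We prove the remark except in one configuration, described below.

\section{Discussion}\label{sec:disc}

The rate rests on two properties of the distance covariance: it is $O_P(1/n)$ under independence, and it dominates squared covariances of smooth functions. The argument therefore applies to any strongly consistent estimator whose objective value is at most $\J_n(\theta_0)+O_P(1/n)$. The proof of Proposition~\ref{prop:as} also allows an estimated whitening matrix that converges almost surely, as it uses only weak convergence. We make no claim about the rate under estimated whitening or outside the ICA model.

We do not obtain the moment-free rate when one source has an infinite mean and, at the same time, two others are piecewise Gaussian. We do not know whether it holds there. The obstacle is that $\psi$ maps both the origin and far outliers to points near $0$, so our test functions cannot tell them apart. The exception depends on the exact position of the origin: any nonzero shift takes a non-Gaussian member of the family \eqref{eq:pw} out of that family.

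\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. and Cardoso, J.-F. (1997). Blind source separation: semiparametric statistical approach. \emph{IEEE Transactions on Signal Processing} 45, 2692--2700.

Chen, A. and Bickel, P.J. (2005). Consistent independent component analysis and prewhitening. \emph{IEEE Transactions on Signal Processing} 53, 3625--3632.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

Gretton, A., Herbrich, R., Smola, A., Bousquet, O. and Sch\"olkopf, B. (2005). Kernel methods for measuring independence. \emph{Journal of Machine Learning Research} 6, 2075--2129.

Jin, Z. and Matteson, D.S. (2018). Independent component analysis via energy-based and kernel-based mutual dependence measures. arXiv:1805.06639.

Leyder, S., Raymaekers, J., Rousseeuw, P.J., Van Deuren, T. and Verdonck, T. (2025). Independent component analysis by robust distance correlation. arXiv:2505.09425.

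Martinoli, M., Di Francesco, D., Moneta, A. and Seri, R. (2026). Distance covariance for ICA-based identification: asymptotic theory and estimation. arXiv:2612.18562.

Matteson, D.S. and Tsay, R.S. (2017). Independent component analysis via distance covariance. \emph{Journal of the American Statistical Association} 112, 623--637.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics} 41, 2263--2291.

Starck, V. (2025). Estimation of independent component analysis systems. arXiv:2511.04273.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium} 2, 583--602.

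Sz\'ekely, G.J., Rizzo, M.L. and Bakirov, N.K. (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35, 2769--2794.

Varadarajan, V.S. (1958). On the convergence of sample probability distributions. \emph{Sankhy\=a} 19, 23--26.
\par}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of the results in Section~\ref{sec:theory}}

\subsection{Proof of Proposition~\ref{prop:as}}

With probability one, the empirical distribution of an i.i.d.\ sample in $\R^d$ converges weakly to the underlying distribution (Varadarajan, 1958). Fix such an outcome. If $\theta_n\to\theta$ in $\overline\Theta$, possibly along a subsequence, then Slutsky's lemma gives
\begin{equation}\label{eq:weak}
P_{n,\theta_n}\to P_\theta\quad\text{weakly.}
\end{equation}
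By \eqref{eq:dcov}, $V_k(P)$ and $W_k(P)$ are polynomials in integrals of bounded continuous functions against $P\otimes P\otimes P$, so they are weakly continuous in $P$. Hence each denominator of $\J_n(\theta_n)$ in \eqref{eq:obj} has a positive limit, and $\J_n(\theta_n)\to\J(\theta)$.

By compactness, the denominators are therefore positive on all of $\overline\Theta$ for large $n$. Then $\J_n$ is continuous and $\thn$ exists. If $\thn\to\theta^*$ along a subsequence, then along that subsequence
\[
\J(\theta^*)=\lim\J_n(\thn)\leqslant\lim\J_n(\theta_0)=\J(\theta_0),
\]
so $\theta^*=\theta_0$. As $\overline\Theta$ is compact, $\thn\to\theta_0$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

Let $\D_p$ be the space of smooth compactly supported functions on $\R^p$ that vanish near the origin. Adding the constants gives the space $\D_p+\R$. Our first lemma turns a small distance covariance into small ordinary covariances.

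\begin{lemma}\label{lem:cov}
For $f\in\D_1+\R$ and $g\in\D_p+\R$ there is a constant $C$ such that every random vector $(X,Y)\in\R\times\R^p$ satisfies
\[
\Cov(f(X),g(Y))^2\leqslant C\,\dCov(\psi(X),\psi(Y)).
\]
\end{lemma}

\begin{proof}
Constants do not affect the covariance, so let $f\in\D_1$ and $g\in\D_p$. For $r=\|x\|>0$,
\[
\frac{\|v_1(x)\|}{\sqrt{10\,v_2(x)}}=\frac{r(1-u)}{u}=\frac{2r}{e^{2r/q}-1}=:\eta(r).
\]
Since $1/\eta$ is a power series with positive coefficients, $\eta$ is a diffeomorphism of $(0,\infty)$ onto $(0,q)$. Away from the origin, $\psi$ thus has the left inverse
\[
\Lambda(v_1,v_2)=\eta^{-1}\Big(\frac{\|v_1\|}{\sqrt{10\,v_2}}\Big)\,\frac{v_1}{\|v_1\|}\,,
\]
which is smooth on the open set $\Omega=\{0<\|v_1\|^2<10\,q^2v_2\}$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\psi(\operatorname{supp}g)$, and extend $\Gamma=\chi\cdot(g\circ\Lambda)$ by zero. Then $\Gamma\in C_c^\infty(\R^{p+1})$ and $g=\Gamma\circ\psi$. In the same way $f=\Phi\circ\psi$ with $\Phi\in C_c^\infty(\R^2)$. Fourier inversion gives
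\[
\Cov(f(X),g(Y))=\iint\widehat\Phi(t_1)\widehat\Gamma(t_2)\big[\phi_{\psi(X),\psi(Y)}(t_1,t_2)-\phi_{\psi(X)}(t_1)\phi_{\psi(Y)}(t_2)\big]\,dt_1\,dt_2
\]
with rapidly decreasing $\widehat\Phi$ and $\widehat\Gamma$. Now apply the Cauchy--Schwarz inequality and \eqref{eq:fourier}.
\end{proof}

The second lemma provides test functions that detect a rotation of two sources.

\begin{lemma}\label{lem:stein}
Let the ICA model hold and let $i\ne j$. Let each of $\F$ and $\G$ be one of the spaces $\D_1$, $C_c^\infty(\R)$ or $\D_1+\R$, the last being allowed only if $\E\|S\|<\infty$. Suppose that
\[
\gamma(f,g):=\E[f'(S_i)]\,\E[S_jg(S_j)]-\E[S_if(S_i)]\,\E[g'(S_j)]
\]
vanishes for all $f\in\F$ and $g\in\G$ with $\E f(S_i)=\E g(S_j)=0$. Then $S_i$ is piecewise Gaussian, and it is Gaussian if $\F\ne\D_1$. The same holds for $S_j$ and $\G$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $S_i$. The support of $S_j$ contains two nonzero points. Take nonnegative $g_1,g_2\in\D_1$ supported in disjoint compact intervals around them, with $\E g_1(S_j)=\E g_2(S_j)=1$. Then $g=g_1-g_2$ has $\E g(S_j)=0$ and $\E[S_jg(S_j)]\neq0$. Put $\lambda=\E[g'(S_j)]/\E[S_jg(S_j)]$.

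By assumption, the linear functional $f\mapsto\E[f'(S_i)-\lambda S_if(S_i)]$ on $\F$ vanishes on the kernel of $f\mapsto\E f(S_i)$. It therefore equals $-\kappa\,\E f(S_i)$ for some $\kappa$. Let $\rho(x)=e^{\kappa x-\lambda x^2/2}$, and let $\nu$ be the distribution of $S_i$ divided by $\rho$. Since $(f\rho)'=(f'+(\kappa-\lambda x)f)\rho$, we have
\[
\int(f\rho)'\,d\nu=0\qquad\text{for all }f\in\F.
\]
When $f$ runs through $\D_1$, so does $f\rho$. Thus $\nu$ has distributional derivative zero on each open half-line, and is a multiple $c_\pm$ of Lebesgue measure there. As there is no atom at $0$, $S_i$ has the density \eqref{eq:pw}.

On a half-line where $c_\pm>0$ the function $\rho$ is integrable, and so by its form it tends to zero. The displayed integral therefore equals $(c_--c_+)f(0)$. If $\F\ne\D_1$ we can take $f(0)\neq0$, so that $c_-=c_+$ and $S_i$ is Gaussian.
\end{proof}

The last lemma serves only to pass from rotation matrices to angles.

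\begin{lemma}\label{lem:chart}
If $\theta_0$ is the only $\theta\in\Theta$ with $U(\theta)=U_0$, then $\|\theta-\theta_0\|\leqslant C\|U(\theta)-U_0\|$ for some $C$ and all $\theta$ near $\theta_0$.
\end{lemma}

\begin{proof}
Row $k$ of $Q^k$ is a unit vector in spherical coordinates, with longitude $\theta_{k,k+1}$ and latitudes $\theta_{k,k+2},\dots,\theta_{k,d}$. It equals row $k$ of $U(\theta)(Q^{k-1}\cdots Q^1)^T$. If no latitude in $\theta_0$ has cosine zero, these coordinates have smooth local inverses, and the bound follows for the angles of $Q^1,Q^2,\dots$ in turn.

Suppose instead that a latitude of $Q^k$ has cosine zero. Then $\theta_{k,k+1}$ can be given any value without changing row $k$ of $Q^k$. This multiplies $Q^k$ on the left by a rotation of the last $d-k$ coordinates. With unrestricted angles, $Q^{d-1}\cdots Q^{k+1}$ runs through all such rotations and can compensate. So $U_0$ has a representation by real angles for every value of $\theta_{k,k+1}$.

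Each representation can be moved into $\Theta$. Reading from left to right, write any factor $Q_{i,j}(\alpha)$ with $i>1$ and $\alpha\in[\pi,2\pi)$ modulo $2\pi$ as $Q_{i,j}(\alpha-\pi)Q_{1,i}(\pi)Q_{1,j}(\pi)$. The last two matrices are diagonal, so they can be moved to the right and absorbed in $Q^1$, at the cost of sign changes in the angles they pass. Every angle is preserved up to sign and multiples of $\pi$. Hence $U_0$ has infinitely many representations in $\Theta$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:rate}.}
Write $U(\thn)U_0^T=I+H$ and $s_m=U_0z_m$, so that the estimated sources are $s_m+Hs_m$. Let $\Eh$ denote expectation with respect to their empirical distribution $\widehat P=P_{n,\thn}$, with $Y\sim\widehat P$. By Proposition~\ref{prop:as} and \eqref{eq:weak}, almost surely $H\to0$ and $\widehat P$ converges weakly to the distribution of $S$. We write $\approx$ for equality up to $O_P(n^{-1/2})+o_P(1)\|H\|$. The aim is to show that $H\approx0$.

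\medskip\noindent\emph{Step 1: the estimated sources are nearly independent.}
By \eqref{eq:dcov}, $V_k(P_{n,\theta_0})$ is the average of a bounded function over all quadruples of observations. A quadruple with distinct indices contributes the mean $V_k(P_{\theta_0})=0$, so $\E V_k(P_{n,\theta_0})=O(1/n)$. Since $V_k\geqslant0$, Markov's inequality gives $V_k(P_{n,\theta_0})=O_P(1/n)$.

The denominators in \eqref{eq:obj} have positive limits at both $\theta_0$ and $\thn$. So $\J_n(\thn)\leqslant\J_n(\theta_0)=O_P(1/n)$, and using $V_k\geqslant0$ again we get $V_k(\widehat P)=O_P(1/n)$ for every $k$. Lemma~\ref{lem:cov}, applied to $\widehat P$, now yields
\begin{equation}\label{eq:factor}
\Eh[f(Y_k)g(Y_{k+})]=\Eh f(Y_k)\;\Eh g(Y_{k+})+O_P(n^{-1/2})
\end{equation}
for any fixed $f\in\D_1+\R$ and $g\in\D_{d-k}+\R$.

\medskip\noindent\emph{Step 2: a first order expansion.}
Let $h:\R^d\to\R$ be smooth and bounded with bounded gradient. In case (b), let it also have compact support. We claim that
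\begin{equation}\label{eq:lin}
\Eh h(Y)\approx\E h(S)+\sum_{k,l}H_{kl}\,\E[\partial_kh(S)\,S_l].
\end{equation}
When $\|H\|\leqslant\varepsilon\leqslant1/2$, the mean value theorem gives
\[
|h(s+Hs)-h(s)-\nabla h(s)^THs|\leqslant\|H\|\,\omega_\varepsilon(s),\qquad
\omega_\varepsilon(s)=\|s\|\sup_{\|y-s\|\leqslant\varepsilon\|s\|}\|\nabla h(y)-\nabla h(s)\|.
\]
Both $\omega_{1/2}(s)$ and $\|s\|\,\|\nabla h(s)\|$ are at most a constant times $\|s\|$, and in case (b) they vanish for large $\|s\|$. So they are integrable in both cases, and $\E\,\omega_\varepsilon(S)\to0$ as $\varepsilon\to0$ by dominated convergence. Now average over $s_1,\dots,s_n$. Chebyshev's inequality for the term $h(s)$, the law of large numbers for the coefficients of $H$, and Markov's inequality for $\omega_\varepsilon$ give \eqref{eq:lin}.

\medskip\noindent\emph{Step 3: one equation for each pair $i<j$.}
Take $\F=\D_1+\R$ in case (a) and $\F=\D_1$ in case (b). Take $\G=\F$ if $i=d-1$, and $\G=C_c^\infty(\R)$ otherwise. By Lemma~\ref{lem:stein} there are $f\in\F$ and $g\in\G$ with
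\[
\E f(S_i)=\E g(S_j)=0\qquad\text{and}\qquad\gamma(f,g)\ne0,
\]
since otherwise two sources would be Gaussian in case (a), or piecewise Gaussian in case (b).

Choose cutoff functions $w_1,\dots,w_d\in\D_1$ with $\E w_l(S_l)=1$. In case (a), replace $w_1,\dots,w_i$ by the constant $1$. For $a\in\{w_i,f\}$ define
\[
G(y_{i+})=g(y_j)\prod_{l>i,\ l\neq j}w_l(y_l),\qquad
h_a(y)=\Big(\prod_{l<i}w_l(y_l)\Big)\,a(y_i)\,G(y_{i+}).
\]
Then $G\in\D_{d-i}$ if $i<d-1$, and $G=g\in\F$ if $i=d-1$. Step~2 applies to $h_a$, and $\E h_a(S)=0$ because $\E g(S_j)=0$. We use \eqref{eq:factor} with $k=i$ in case (a). In case (b) we use it successively with $k=1,\dots,i$, noting that the factors after the $k$-th always form a function in $\D_{d-k}$. Either way,
\begin{equation}\label{eq:prod}
\Eh h_a(Y)=\Big(\prod_{l<i}\Eh w_l(Y_l)\Big)\;\Eh a(Y_i)\;\Eh G(Y_{i+})+O_P(n^{-1/2}).
\end{equation}
By weak convergence, $\Eh w_l(Y_l)\to1$ and $\Eh f(Y_i)\to0$. Taking $a=w_i$ in \eqref{eq:prod} and comparing with \eqref{eq:lin} shows that $\Eh G(Y_{i+})=O_P(n^{-1/2}+\|H\|)$. Taking $a=f$ in \eqref{eq:prod} then gives the estimating equation
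\[
\Eh h_f(Y)\approx0.
\]

\medskip\noindent\emph{Step 4: solving the equations.}
By independence, $\E[\partial_kh_f(S)S_l]$ is a product of univariate expectations. Unless $\{k,l\}=\{i,j\}$, one of them is $\E f(S_i)=0$ or $\E g(S_j)=0$. So \eqref{eq:lin} turns the estimating equation into
\[
H_{ij}\,\E[f'(S_i)]\,\E[S_jg(S_j)]+H_{ji}\,\E[S_if(S_i)]\,\E[g'(S_j)]\approx0.
\]
As $I+H$ is orthogonal, $H+H^T=-H^TH\approx0$. Hence $\gamma(f,g)H_{ij}\approx0$, and so $H_{ij}\approx0$. This holds for every pair $i<j$, and $H+H^T\approx0$ takes care of the other entries. Thus
\[
\|H\|\leqslant O_P(n^{-1/2})+o_P(1)\|H\|,
\]
which means that $\|U(\thn)-U_0\|=\|H\|=O_P(n^{-1/2})$. Proposition~\ref{prop:as} and Lemma~\ref{lem:chart} give $\|\thn-\theta_0\|=O_P(n^{-1/2})$. \qed

\end{document}
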